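# Rank inequalities and small relaxations of the clique-connecting forest polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be a graph with $n$ vertices. The inequality $x(E(U))\le |U|-k$ is valid for the clique-connecting forest polytope of $G$ whenever $U$ cannot be covered by fewer than $k$ cliques. We call $k$ its level. Cornaz gave a formulation using levels 1 and 2 and separated it in polynomial time. We show how far this can be extended. At level 3, separation is NP-complete. The smallest linear relaxation implying all inequalities up to level 3 has worst-case size $n^{\Theta(\log n)}$, extra variables being allowed, and semidefinite relaxations need superpolynomial size. Both lower bounds already hold for facets. At each fixed level $k\ge4$, separation is $\Sigma_2^p$-complete, and linear relaxations need size $2^{\Omega(n/\log n)}$ for infinitely many $n$.

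**Keywords.** Graph, polytope, separation, facet, extended formulation.

**Mathematics Subject Classification.** 05C15, 90C27, 68Q17.

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices, and let $H$ be its complement. For $U\subseteq V$, we write $E(U)$ for the set of edges of $G$ inside $U$, and $\chi(U)$ for the least number of cliques of $G$ covering $U$. Thus $\chi(U)$ is the chromatic number of $H[U]$. A forest is *clique-connecting* if the vertex set of each of its trees is a clique of $G$. Isolated vertices count as trees, and we identify forests with their incidence vectors. The convex hull of the clique-connecting forests is denoted by $P(G)$.

For $x\in\mathbb R^E$, put $\kappa_x(U)=|U|-x(E(U))$. If $F$ is a clique-connecting forest, then $\kappa_F(U)$ counts the components of its restriction to $U$, so $\kappa_F(U)\ge\chi(U)$. Hence $P(G)$ is contained in the polytope $P_k(G)$ defined by

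$$x_e\ge0\quad\text{for } e\in E, \tag{1}$$

$$x(E(U))\le |U|-\min\{k,\chi(U)\}\quad\text{for nonempty } U\subseteq V. \tag{2}$$

By a theorem of Edmonds [6], $P_1(G)$ is the forest polytope. Cornaz [5] proved that the integer points of $P_2(G)$ are the clique-connecting forests, and that one can separate over $P_2(G)$ in polynomial time. He also noted that the rank of $E(U)$ is $|U|-\chi(U)$, so (2) truncates these rank inequalities at level $k$. The next candidate for an efficient relaxation is $P_3(G)$. Its new inequalities correspond to the sets $U$ containing an odd cycle of $H$. When $G$ is a 5-cycle, for instance, they cut off the point $(\frac12,\dots,\frac12)$ of $P_2(G)$.

Hardness of separation alone would not rule out this candidate. The clique inequalities of the stable set polytope are NP-hard to separate, yet a small semidefinite relaxation implies all of them [10]. We therefore call *relaxation of level $k$* any convex set $Q$ with $P(G)\subseteq Q\subseteq P_k(G)$. A *linear formulation of size $s$* of $Q$ is a system of linear equations and $s$ linear inequalities, possibly with extra variables, that projects onto $Q$. A *semidefinite formulation of size $s$* expresses $Q$ as a linear image of an affine section of the cone of $s\times s$ positive semidefinite matrices.

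The following table summarizes the situation. The last column gives the worst case over graphs with $n$ vertices. The first row comes from [5] and from Martin's formulation [16], and the other two are proved here.

| Level | Deciding $x\notin P_k(G)$ | Smallest linear formulation of a relaxation |
|---|---|---|
| $k\le2$ | polynomial | $O(n^4)$ |
| $k=3$ | NP-complete | $n^{\Theta(\log n)}$ |
| fixed $k\ge4$ | $\Sigma_2^p$-complete | at most $2^n+n^2$; at least $2^{\Omega(n/\log n)}$ for infinitely many $n$ |

Our main result is the lower bound $n^{\Omega(\log n)}$ at level 3, together with a superpolynomial bound for semidefinite formulations. So level 2 is the last level that a formulation of polynomial size can imply, even with semidefinite constraints.

Relaxations implying a prescribed family of inequalities have been studied for other polytopes. Yannakakis's protocol [20] gives one of quasi-polynomial size for clique inequalities, and Aurora and Tiwary [1] give superpolynomial lower bounds for facets of the quadratic assignment polytope. Closest to our argument are the exponential bounds of Rothvoß [17] and of Göös, Jain and Watson [8]. They concern matrices that count the solutions of a search problem, minus one, and we borrow their idea that a nonnegative factorization must count pairs of solutions. Their matrices are too hard to occur at level 3, where binary search finds a solution. We use instead a variant of the connectivity game of Karchmer and Wigderson [12], in which many edges share one label. We prove two degree lower bounds for it and apply the lifting theorems of [13] and [15].

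## 2. Formulation and separation

For $R\subseteq V$, let $M(R)$ be the set of vectors $x$ for which there exist numbers $z_{vw},z_{wv}\ge0$, for $vw\in E$, such that

$$z_{vw}+z_{wv}=x_{vw},\qquad \sum_w z_{vw}\le1\ \ (v\notin R),\qquad \sum_w z_{vw}=0\ \ (v\in R).$$

This is a variant of Martin's formulation [16], and its size is at most $n^2$.

**Lemma 2.1.** *The polytope $M(R)$ contains every forest in which the vertices of $R$ lie in distinct trees. If $x\in M(R)$ and $R\subseteq U$, then $x(E(U))\le|U|-|R|$.*

*Proof.* For the first claim, orient each tree towards a root, chosen in $R$ when possible. For the second, $x(E(U))\le\sum_{v\in U}\sum_w z_{vw}$. □

Intersecting the $M(R)$ over all vertices and all edges $R$ of $H$ gives a relaxation of level 2 and size $O(n^4)$. At level 3 we need a third root, which we find by halving an odd cycle. The recursion is that of Savitch [18]. The passage from a search procedure to a formulation follows an idea of Hrubeš [11].

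**Theorem 2.2.** *Every graph has a relaxation of level 3 with a linear formulation of size $n^{\log_2n+O(1)}$, which can be constructed in time $n^{O(\log n)}$.*

*Proof.* Fix an edge $r_0r_1$ of $H$. A *state* is a pair $(v,i)\in V\times\{0,1\}$. A forest *accepts* $(v,i)$ if $v$ lies in the tree of $r_i$. A *walk* from $(v,i)$ to $(w,j)$ is a walk of $H$ from $v$ to $w$ whose length has the parity of $i+j$. For all states $\sigma,\tau$ we construct polytopes $Q_h(\sigma,\tau)$ that contain $0$ and have two properties:

(a) $Q_h(\sigma,\tau)$ contains every clique-connecting forest that accepts $\sigma$ but not $\tau$.

(b) $Q_h(\sigma,\tau)$ satisfies $x(E(U))\le|U|-3$ whenever $|U|\ge3$ and $U$ contains $r_0$, $r_1$ and a walk of length at most $2^h$ from $\sigma$ to $\tau$.

Let $h=0$. Suppose that a walk of length 1 joins $\sigma=(v,i)$ to $\tau=(w,1-i)$. In a forest as in (a), the vertex $w$ is not in the tree of $r_{1-i}$. Nor is it in the tree of $r_i$, which contains $v$. We therefore take $Q_0(\sigma,\tau)=M(\{r_0,r_1,w\})$ if $w\notin\{r_0,r_1\}$, and $\{0\}$ otherwise. We take $\{0\}$ when $\sigma=\tau$, and $M(\emptyset)$ in all remaining cases. Then (a) and (b) hold by Lemma 2.1.

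Now put

$$Q_{h+1}(\sigma,\tau)=\bigcap_{\rho}\operatorname{conv}\big(Q_h(\sigma,\rho)\cup Q_h(\rho,\tau)\big),$$

where $\rho$ ranges over all states. Property (a) is preserved because a forest either accepts $\rho$ or does not. Property (b) is preserved by taking for $\rho$ a middle state of the walk. By Balas's formulation for a union of polytopes [2], the maximum sizes satisfy $s_{h+1}\le2n(2s_h+2)$, so $s_h\le n^2(8n)^h$. The numbers of variables and equations satisfy similar recursions.

Take $h=\lceil\log_2n\rceil$. Every clique-connecting forest accepts $(r_1,1)$ but not $(r_0,1)$, so $Q_h((r_1,1),(r_0,1))$ contains $P(G)$. By (b), it satisfies $x(E(U))\le|U|-3$ for every $U$ containing an odd cycle of $H$ through the edge $r_0r_1$. It remains to intersect these polytopes, over all edges of $H$, with the relaxation of level 2. □

This relaxation may be strictly smaller than $P_3(G)$, so Theorem 2.2 does not give a separation algorithm for $P_3(G)$.

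**Theorem 2.3.** *Given $G$ and a rational vector $x$, deciding whether $x\notin P_3(G)$ is NP-complete. It remains NP-hard for $x\in P_2(G)$.*

*Proof.* A violated inequality can be checked in polynomial time, since bipartiteness can. For hardness, take an instance of the hitting set problem: nonempty sets $S_1,\dots,S_T\subseteq[N]=\{1,\dots,N\}$, with $T\ge3$, and a bound $h\ge1$.

The graph $H$ has vertices $r,r',u_0,\dots,u_T$, a vertex $c_j$ for each $j\in[N]$, and a vertex $e_{t,j}$ for each $j\in S_t$. Its edges are $u_0u_T$ and all pairs $u_{t-1}e_{t,j}$ and $e_{t,j}u_t$. So $\chi(U)\ge3$ if and only if $U$ contains every $u_t$ and, for each $t\ge1$, some $e_{t,j}$.

Let $\varepsilon=1/(h+1)$. We define $x$ on the following oriented edges of $G$, and set it to zero elsewhere:

- weight $\frac12$ from $u_t$ to each of $r$ and $r'$;
- weight $\frac12$ from $e_{t,j}$ to each of $r$ and $c_j$;
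- weight $1-\varepsilon$ from $c_j$ to $r'$.

The *cost* of $v\in U$ is 1 minus the weight going from $v$ into $U$. Costs are nonnegative and add up to $\kappa_x(U)$.

We first check that $x\in P_2(G)$. The orientation is acyclic, so every nonempty $U$ contains a vertex of cost 1. A set $U$ that is not a clique contains some $u=u_t$ and a neighbor $v$ of $u$ in $H$. If $r'\in U$, then either $r\in U$ or both $u$ and $v$ cost at least $\frac12$, so $\kappa_x(U)\ge2$. If $r'\notin U$, then either $v$ costs as much as $u$, or $U$ contains some $c_j$, which costs 1. As $u$ costs $\frac12$ when $r\in U$ and 1 otherwise, again $\kappa_x(U)\ge2$.

Suppose that $\chi(U)\ge3$ and $\kappa_x(U)<3$. Then $r,r'\in U$, since otherwise the vertices $u_t$, together with $r$ or $r'$ if present, cost at least 3. The set $J=\{j: e_{t,j}\in U\text{ for some }t\}$ meets every $S_t$. Each $j\in J$ contributes $\varepsilon$ if $c_j\in U$, and at least $\frac12\ge\varepsilon$ otherwise. Hence $2+\varepsilon|J|<3$, that is, $|J|\le h$.

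Conversely, let $J$ be a hitting set with $|J|\le h$. Take $r$, $r'$, all $u_t$, and all $c_j$ and $e_{t,j}$ with $j\in J$. This set has $\chi(U)\ge3$ and $\kappa_x(U)=2+\varepsilon|J|<3$. □

## 3. Facets

We now construct the facets that are hard to imply. Let $N\ge4$ and $T=N^2$. The *label* of $t\in[T]$ is the number $\ell(t)\in[N]$ congruent to $t$ modulo $N$. For $y\in\{0,1\}^N$ and $z\in\{0,1\}^{T-1}$, put $z_0=0$, $z_T=1$ and

$$f_N(y,z)=\sum_{j=1}^Ny_j+\sum_{t=1}^T(1-y_{\ell(t)})(z_t-z_{t-1})^2-1. \tag{3}$$

We say that $z$ *changes* at $t$ if $z_t\ne z_{t-1}$. Since $z$ changes somewhere, $f_N\ge0$. The function $f_N$ has degree at most 3. Moreover,

$$f_N(y,z)=\sum_j y_j-1\quad\text{if } y_{\ell(t)}=1\text{ for every change } t \text{ of } z. \tag{4}$$

Let $m\ge1$. The graph $G_{N,m}$ has the following vertices, where $p,q,q'$ range over $[m]$:

- two *roots* $\rho_0,\rho_1$;
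- *nodes* $u_{t,q}$ for $1\le t<T$;
- *switches* $c_{j,p}$ for $j\in[N]$;
- *links* $e_{t,q,q',p}$ for $t\in[T]$.

We write $u_{0,q}=\rho_0$ and $u_{T,q}=\rho_1$ for every $q$. The edges of the complement $H$ are $\rho_0\rho_1$ and, for each link $e_{t,q,q',p}$, the two edges joining it to $u_{t-1,q}$ and $u_{t,q'}$. There are at most $4N^2m^3$ vertices.

For $\mathbf p\in[m]^N$ and $\mathbf q\in[m]^{T-1}$, put $q_0=q_T=1$. Let $U(\mathbf p,\mathbf q)$ consist of the two roots, the nodes $u_{t,q_t}$, the switches $c_{j,p_j}$, and the links $e_{t,q_{t-1},q_t,p_{\ell(t)}}$. It induces in $H$ a cycle of length $2T+1$ and $N$ isolated vertices. So $P_3(G_{N,m})$ satisfies

$$x(E(U))\le|U|-3\quad\text{for every } U=U(\mathbf p,\mathbf q). \tag{5}$$

**Proposition 3.1.** *Each inequality (5) defines a facet of $P(G_{N,m})$.*

*Proof.* The polytope is full-dimensional, as it contains $0$ and the unit vectors. Every stable set of $H[U]$ that meets the cycle is a class of some 3-coloring of $H[U]$. Choosing any spanning tree on each class gives a forest that is tight for (5). Suppose that all tight forests satisfy $a^\top x=\beta$.

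Take a triangle of $G[U]$ that meets the cycle, use it as a class, and vary its spanning tree. This shows that $a$ is constant on its three edges. The switches are adjacent in $G$ to all other vertices, and the complement of the cycle is connected. It follows that $a$ is constant on $E(U)$.

An edge disjoint from $U$ can be added to any of these forests, so its coefficient is zero. Consider finally an edge $vw$ with $v\in U$ and $w\notin U$. If $v$ is on the cycle, use the class $\{v\}$. Otherwise use a class $\{v,v'\}$, where $v'$ is on the cycle and is adjacent to $w$ in $G$. Such a $v'$ exists because $w$ has at most two $H$-neighbors in $U$. In both cases $vw$ can be added to the forest, so $a_{vw}=0$. Hence $a^\top x=\beta$ is a multiple of the equation given by (5). □

**Proposition 3.2.** *For any functions $Y_1,\dots,Y_N,Z_1,\dots,Z_{T-1}:[m]\to\{0,1\}$, there is a clique-connecting forest $F$ of $G_{N,m}$ such that, for all $\mathbf p$ and $\mathbf q$,*

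$$\kappa_F(U(\mathbf p,\mathbf q))-3=f_N\big(Y_1(p_1),\dots,Y_N(p_N),Z_1(q_1),\dots,Z_{T-1}(q_{T-1})\big). \tag{6}$$

*Proof.* Put $Z_0\equiv0$ and $Z_T\equiv1$. We define $F$ by giving some vertices a parent. The roots have none.

- The parent of a node $u_{t,q}$ is $\rho_{Z_t(q)}$.
- A switch $c_{j,p}$ has parent $\rho_0$ if $Y_j(p)=0$, and no parent otherwise.
- A link $e_{t,q,q',p}$ with $Z_{t-1}(q)=Z_t(q')=i$ has parent $\rho_{1-i}$.
- Any other link $e_{t,q,q',p}$ has parent $c_{\ell(t),p}$ if $Y_{\ell(t)}(p)=1$, and no parent otherwise.

Every tree of $F$ is a star. A link in the star of one root has both its $H$-neighbors in the star of the other root. The star of a switch contains only that switch and links. So each star is stable in $H$, and $F$ is clique-connecting.

The set $U=U(\mathbf p,\mathbf q)$ contains the parent of each of its vertices that has one. Hence $\kappa_F(U)$ is the number of vertices of $U$ without a parent. These are the two roots, the switches counted by the first sum in (3), and the links counted by the second. □

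Let $A_{N,m}$ be the matrix with rows $(\mathbf p,\mathbf q)$, columns $(Y,Z)$, and entries (6). It records the slacks of the inequalities (5) at vertices of $P(G_{N,m})$.

The *nonnegative rank* of a matrix is the least $r$ such that its entries can be written as $\langle a_i,b_j\rangle$ with $a_i,b_j\in\mathbb R_+^r$. The *psd rank* is defined in the same way, with $r\times r$ positive semidefinite matrices. We use the factorization theorem [20, 3, 9]: if $Q$ has a linear (resp. semidefinite) formulation of size $s$, then any matrix of slacks of inequalities valid for $Q$, at points of $Q$, has nonnegative (resp. psd) rank at most $s+1$.

**Corollary 3.3.** *Let $Q\supseteq P(G_{N,m})$ satisfy (5). If $Q$ has a linear (resp. semidefinite) formulation of size $s$, then $A_{N,m}$ has nonnegative (resp. psd) rank at most $s+1$.*

## 4. Lower bounds

For a nonnegative function $f$ on $\{0,1\}^\nu$, let $\deg_+f$ be the least $d$ such that $f$ is a nonnegative combination of conjunctions of at most $d$ literals. Let $\deg_{\rm sos}f$ be the least $D$ such that $f$ is a sum of squares of polynomials of degree at most $D/2$. We need two lifting theorems.

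**Theorem 4.1** (Kothari, Meka and Raghavendra [13, Thm. 1.7]). *There are constants $c_1,c_2>0$ and functions $g_b:[2^b]\times[2^b]\to\{0,1\}$ with the following property. If $f:\{0,1\}^\nu\to\mathbb R_+$ has mean 1 and $b\ge c_1\log\nu$, then the matrix with entries $f(g_b(\alpha_1,\beta_1),\dots,g_b(\alpha_\nu,\beta_\nu))$, for $\alpha,\beta\in[2^b]^\nu$, has nonnegative rank at least*

$$2^{c_2b(\deg_+(f+1/\nu)-8\deg f)}.$$

**Theorem 4.2** (Lee, Raghavendra and Steurer [15, Thm. 1.8]). *Let $f:\{0,1\}^\nu\to\mathbb R_+$ and $D=\deg_{\rm sos}f$. There is $c_f>0$ such that, for $m\ge2\nu$, the matrix with entries $f(w_{i_1},\dots,w_{i_\nu})$, for $1\le i_1<\dots<i_\nu\le m$ and $w\in\{0,1\}^m$, has psd rank at least $c_f(m/\log m)^{(D-2)/4}$.*

We begin with linear formulations. In the next lemma we compare inputs having one, two, and about $N/2$ labels with $y_j=1$. A conjunction that needs two labels is counted once for a quadratic number of pairs, whereas $f_N$ grows only linearly. Making this precise loses a constant factor per literal.

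**Lemma 4.3.** *If $d=\deg_+(f_N+1/N)$, then $N-1\le6\cdot24^{d+1}$.*

*Proof.* For $S\subseteq[N]$, let $\xi_1,\dots,\xi_T$ be independent bits. The bit $\xi_t$ equals 1 with probability $1/N$ if $\ell(t)\in S$, and is 0 otherwise. Put $z_t=\xi_1+\dots+\xi_t \bmod 2$, and let $\mathbf 1_S$ be the incidence vector of $S$. For a function $h$ of $(y,z)$, define

$$L_S(h)=\mathbb E\big[h(\mathbf 1_S,z_1,\dots,z_{T-1})\cdot z_T\big],$$

$$L_1=\sum_{|S|=1}L_S,\qquad L_2=\sum_{|S|=2}L_S,\qquad L_*=2^{-N}\sum_{S\subseteq[N]}L_S.$$

A sum of $u$ independent bits of mean $1/N$ is odd with probability $\pi(u)=\frac12\big(1-(1-2/N)^u\big)$. The function $\pi$ is increasing, concave, subadditive, and at most $\frac12$. Since $\pi(N)\ge\frac12(1-e^{-2})>\frac13$, we have

$$\frac u{3N}\le\pi(u)\le\frac uN\qquad\text{for integers } 0\le u\le N. \tag{7}$$

We claim that every conjunction $C$ of at most $d$ literals satisfies

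$$L_2(C)\le12^{d+1}\big(NL_1(C)+2^{d+2}L_*(C)\big). \tag{8}$$

We may assume that $C$ is consistent. Let $S^+$ and $S^-$ be the sets of labels $j$ for which $C$ requires $y_j=1$ and $y_j=0$, respectively. The $z$-literals of $C$, with $z_0=0$ and $z_T=1$, cut $[T]$ into at most $d+1$ intervals $I$ and prescribe the parity of each sum $\sum_{t\in I}\xi_t$. Call $I$ *odd* or *even* accordingly, and put $u_I(S)=|\{t\in I:\ell(t)\in S\}|$. Then $L_S(C)=0$ unless $S^+\subseteq S$ and $S\cap S^-=\emptyset$, in which case

$$L_S(C)=\prod_{I\text{ odd}}\pi(u_I(S))\prod_{I\text{ even}}\big(1-\pi(u_I(S))\big).$$

Call $I$ *short* if $|I|<N$, and *long* otherwise. If $I$ is short, then $u_I(S)=|S\cap\ell(I)|$. If $I$ is long, put $k_I=\lfloor|I|/N\rfloor\ge1$. Then $u_I(S)\ge k_I$ for nonempty $S$, and $u_I(S)\le4k_I$ for $|S|=2$.

Let $J_1,\dots,J_s$ be the list formed by the sets $\ell(I)$, for the short odd intervals $I$, and the singletons $\{j\}$, for $j\in S^+$. Put

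$$\Phi(S)=\prod_{i=1}^s|S\cap J_i|,\qquad W=\prod_{I\text{ short, odd}}\frac1N\ \prod_{I\text{ long, odd}}\pi(k_I).$$

Each even interval contributes to $L_S(C)$ a factor between $\frac12$ and 1. By (7) and subadditivity, every nonempty $S$ disjoint from $S^-$ satisfies

$$L_S(C)\ge3^{-(d+1)}W\Phi(S),\qquad\text{and}\qquad L_S(C)\le4^{d+1}W\Phi(S)\ \text{ if } |S|=2. \tag{9}$$

Now $\Phi(S)$ counts the tuples of $J_1\times\dots\times J_s$ whose entries all lie in $S$. (For $s=0$ there is one tuple, the empty one.) Let $\tau$ be the number of tuples that have exactly two distinct entries and no entry in $S^-$. A tuple counted by $\Phi(S)$, with $|S|=2$, either uses both elements of $S$ or is counted by $\Phi(\{j\})$ for some $j\in S$. Therefore

$$\sum_{|S|=2,\ S\cap S^-=\emptyset}\Phi(S)\le\tau+N\sum_{j\notin S^-}\Phi(\{j\}).$$

A uniformly random $S$ contains two given labels outside $S^-$ and avoids $S^-$ with probability at least $2^{-d-2}$. So (9) gives

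$$L_*(C)\ge3^{-(d+1)}2^{-d-2}W\tau,\qquad L_1(C)\ge3^{-(d+1)}W\sum_{j\notin S^-}\Phi(\{j\}).$$

Together with the upper bound in (9), these inequalities prove (8).

By linearity, (8) also holds for $h=f_N+1/N$. By (4), we have $L_S(h)=(|S|-1+1/N)\,\pi(N|S|)$. Hence $L_2(h)\ge N(N-1)/6$, $L_1(h)\le\frac12$ and $L_*(h)\le N/4$. Thus

$$N(N-1)/6\le12^{d+1}(N/2+2^dN)\le24^{d+1}N.\qquad\square$$

We can now prove that Theorem 2.2 is optimal up to the constant in the exponent.

**Theorem 4.4.** *For every large $n$, there are a graph $G$ with $n$ vertices and a family of facets $x(E(U))\le|U|-3$ of $P(G)$, with $\chi(U)=3$, such that every linear formulation of a set that contains $P(G)$ and satisfies these inequalities has size $n^{\Omega(\log n)}$.*

*Proof.* Add dummy variables to $f_N$ so that it has $\nu=N^3$ variables. Its mean is $\mu=N/2+N^2/4-1$, so $\mu/\nu\le1/N$. Dummy variables do not change $\deg_+$, and adding a nonnegative constant cannot increase it. By Lemma 4.3,

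$$\deg_+(f_N/\mu+1/\nu)\ge\deg_+(f_N+1/N)=\Omega(\log N).$$

Apply Theorem 4.1 to $f_N/\mu$, with $b=\lceil c_1\log\nu\rceil$ and $m=2^b=N^{O(1)}$. The resulting matrix has nonnegative rank $2^{\Omega(\log^2N)}$. Up to scaling and repeated rows and columns, it is a submatrix of $A_{N,m}$: take the functions $g_b(\cdot,\beta_i)$ for the $Y_j$ and $Z_t$.

Choose $N=\lfloor n^\gamma\rfloor$, with a constant $\gamma>0$ small enough that $4N^2m^3\le n$. Add isolated vertices to $G_{N,m}$ to reach $n$ vertices, which does not change the polytope. Proposition 3.1 and Corollary 3.3 complete the proof. □

For semidefinite formulations we need a different argument. Roughly, a sum of squares representing $f_N$ must notice the label of a single change of $z$, and a bounded polynomial of constant degree cannot do this at every position. The latter fact is related to lower bounds for quantum ordered search [4]. We prove it with the classical dyadic decomposition of a triangular matrix (see [14]).

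In the next three lemmas, polynomials are multilinear and take values in a Euclidean space. The constant in $O_d(\cdot)$ depends only on $d$.

**Lemma 4.5.** *Let $g$ have degree at most $d$, with $\|g\|\le1$ on $\{0,1\}^\nu$. Its homogeneous part of degree $i$ is $B(x,\dots,x)$, for a symmetric $i$-linear map $B$ satisfying $\|B(x^1,\dots,x^i)\|=O_d(1)$ for all $x^1,\dots,x^i\in[-1,1]^\nu$.*

*Proof.* By multilinearity, $\|g\|\le1$ on $[0,1]^\nu$. Interpolating $\theta\mapsto g(\theta x)$ at $d+1$ fixed points of $[0,1]$ bounds the homogeneous part $g_i$ by $O_d(1)$ on $[0,1]^\nu$. By homogeneity, the same holds on $[0,d]^\nu$. The polarization formula

$$i!\,B(x^1,\dots,x^i)=\sum_{I\subseteq[i]}(-1)^{i-|I|}g_i\Big(\sum_{l\in I}x^l\Big)$$

then bounds $B$ on arguments in $[0,1]^\nu$. Finally, split each argument into its positive and negative parts. □

For $r\in[N]$, let $s^r\in\{0,1\}^{N-1}$ be the vector with $s^r_t=1$ exactly when $t\ge r$.

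**Lemma 4.6.** *Let $g_1,\dots,g_N$ have degree at most $d$, with $\sum_r\|g_r(s)\|^2\le2$ for all $s\in\{0,1\}^{N-1}$. Then $\sum_r\|g_r(s^r)\|^2=O_d(\log^{2d}N)$.*

*Proof.* Let $K=\lceil\log_2N\rceil$. The binary expansion of $N-r$ partitions $\{1,\dots,N-r\}$ into dyadic intervals $(a2^l,(a+1)2^l]$, with at most one interval for each $l\in\{0,\dots,K-1\}$.

Choose $l$ uniformly, and give independent uniform signs to the dyadic intervals of length $2^l$. Let $\sigma_t$ be the sign of the interval containing $N-t$. Let $\varepsilon_r$ be the sign of the interval of length $2^l$ in the partition for $r$, or $0$ if there is none. Then $\mathbb E[\varepsilon_r\sigma]=s^r/K$.

Apply Lemma 4.5 to $(g_1,\dots,g_N)/\sqrt2$, and let $B=(B_1,\dots,B_N)$ be the map of degree $i$. For independent copies $(\varepsilon^1,\sigma^1),\dots,(\varepsilon^i,\sigma^i)$, multilinearity gives

$$\big(B_r(s^r,\dots,s^r)\big)_{r\in[N]}=K^i\,\mathbb E\Big[\big(\varepsilon^1_r\cdots\varepsilon^i_r\,B_r(\sigma^1,\dots,\sigma^i)\big)_{r\in[N]}\Big].$$

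The vector inside the expectation has norm at most $\|B(\sigma^1,\dots,\sigma^i)\|=O_d(1)$. Summing over $i\le d$ and squaring proves the lemma. □

**Lemma 4.7.** *The degree $\deg_{\rm sos}f_N$ tends to infinity with $N$.*

*Proof.* Suppose that $f_N=\|\Psi\|^2$, where $\Psi$ has degree at most $d$. We bound $N$ in terms of $d$.

For $r\in[N]$ and $j\in S\subseteq[N]$, let $\Psi_{r,j}(S)=\Psi(\mathbf 1_S,z)$, where $z$ changes only at $(r-1)N+j$. By (4), $\|\Psi_{r,j}(S)\|^2=|S|-1$. In particular $\Psi_{r,j}(\{j\})=0$.

First fix $r$ and $j$. Then $\Psi_{r,j}$ is a polynomial in the variables $y_i$, $i\ne j$, of norm at most $\sqrt N$ on the cube. Its coefficient of $y_iy_{i'}$ is

$$\Delta_{r,j}(i,i')=\Psi_{r,j}(\{j,i,i'\})-\Psi_{r,j}(\{j,i\})-\Psi_{r,j}(\{j,i'\}).$$

Evaluate its homogeneous part of degree 2 at a uniformly random sign vector and take the mean squared norm. By Lemma 4.5,

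$$\sum_{i<i',\ i,i'\ne j}\|\Delta_{r,j}(i,i')\|^2=O_d(N). \tag{10}$$

Next fix $S$ with $|S|\le3$, and distinct labels $j,j'\in S$. For $s\in\{0,1\}^{N-1}$, put $s_0=0$ and $s_N=1$. For $a\in\{-1,1\}^N$, let $j_r=j$ if $a_r=1$, and $j_r=j'$ otherwise. Define $z(s,a)$ by setting, for $r,i\in[N]$,

$$z_{(r-1)N+i}=\begin{cases}s_{r-1}&\text{if } i<j_r,\\ s_r&\text{if } i\ge j_r.\end{cases}$$

All changes of $z(s,a)$ have label $j$ or $j'$, so $\|\Psi(\mathbf 1_S,z(s,a))\|^2\le2$ by (4). For uniformly random $a$, put $g_r(s)=\mathbb E_a[a_r\Psi(\mathbf 1_S,z(s,a))]$. This has degree at most $d$ in $s$, and Bessel's inequality gives $\sum_r\|g_r(s)\|^2\le2$. Moreover $g_r(s^r)=\frac12\big(\Psi_{r,j}(S)-\Psi_{r,j'}(S)\big)$. By Lemma 4.6,

$$\sum_{r=1}^N\|\Psi_{r,j}(S)-\Psi_{r,j'}(S)\|^2=O_d(\log^{2d}N). \tag{11}$$

Finally fix $r$ and three distinct labels, which we denote by $1,2,3$. For $\{i,j,k\}=\{1,2,3\}$, put

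$$v_{ij}=\Psi_{r,i}(\{i,j\}),\qquad w_i=\Psi_{r,i}(\{1,2,3\}),\qquad \Delta_i=w_i-v_{ij}-v_{ik}.$$

Then $\|v_{ij}\|=1$ and $\|w_i\|=\sqrt2$. Let $\delta$ be the largest norm of the seven vectors

$$\Delta_1,\quad\Delta_2,\quad\Delta_3,\quad v_{12}-v_{21},\quad v_{13}-v_{31},\quad v_{23}-v_{32},\quad w_2-w_3.$$

The identity $v_{21}-v_{31}=(w_2-w_3)-\Delta_2+\Delta_3-(v_{23}-v_{32})$ gives $\|v_{12}-v_{13}\|\le6\delta$. Since $2v_{12}=w_1-\Delta_1+(v_{12}-v_{13})$, we obtain $2\le\sqrt2+7\delta$, so $\delta>1/12$.

Add the squared norms of the seven vectors, sum over $r$, and average over all ordered triples of distinct labels. The result is at least $N/144$. By (10), the first three vectors contribute $O_d(1)$. By (11), the other four contribute $O_d(\log^{2d}N)$. Hence $N$ is bounded in terms of $d$. □

**Theorem 4.8.** *For every constant $c$ and every large $n$, there are a graph $G$ with $n$ vertices and a family of facets $x(E(U))\le|U|-3$ of $P(G)$, with $\chi(U)=3$, such that every semidefinite formulation of a set that contains $P(G)$ and satisfies these inequalities has size at least $n^c$.*

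*Proof.* By Lemma 4.7, we can fix $N$ such that $D=\deg_{\rm sos}f_N>12c+2$. Put $m=\lfloor(n/4N^2)^{1/3}\rfloor$, and add isolated vertices to $G_{N,m}$ to reach $n$ vertices.

The matrix of Theorem 4.2 for $f_N$ is a submatrix of $A_{N,m}$: take all functions $Y_j$ and $Z_t$ equal to $w$, and take increasing sequences $(\mathbf p,\mathbf q)$. Its psd rank is at least $n^{(D-2)/12-o(1)}$. Now apply Proposition 3.1 and Corollary 3.3. □

## 5. Higher levels

From level 4 on, the condition on $U$ can encode unsatisfiability. Both results of this section rest on the following standard construction.

**Lemma 5.1.** *Given a Boolean circuit with distinguished wires $o_1,\dots,o_m$, one can construct in polynomial time a graph with linearly many vertices and the following property. It consists of a core, which contains a triangle, and further vertices $c_1,\dots,c_m$. The core together with $\{c_i:i\in J\}$ is 3-colorable if and only if some input makes $o_i=0$ for all $i\in J$.*

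*Proof.* Apply the reduction from satisfiability to 3-coloring [7] to the clauses describing the gates. This gives a core with one vertex for each wire, and with a triangle whose colors we call true, false and neutral. Its 3-colorings induce on the wires exactly the evaluations of the circuit. Join $c_i$ to $o_i$ and to the false and neutral vertices of the triangle. □

**Theorem 5.2.** *For infinitely many $n$, there is a graph with $n$ vertices for which every linear formulation of a relaxation of level $k\ge4$ has size $2^{\Omega(n/\log n)}$.*

*Proof.* We use the following result [8, Cor. 4]. There are a fixed function $g:\mathcal A\times\mathcal B\to\{0,1\}$ on finite sets and, for infinitely many $\nu$, an unsatisfiable system of $O(\nu)$ parity equations of bounded length in $\nu$ variables, with this property. For $\alpha\in\mathcal A^\nu$ and $\beta\in\mathcal B^\nu$, let $V(\alpha,\beta)$ be the number of equations violated by $(g(\alpha_i,\beta_i))_i$. Then the matrix with entries $V(\alpha,\beta)-1$ has nonnegative rank $2^{\Omega(\nu/\log\nu)}$.

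Build a circuit with inputs $Z_i(q)$, for $i\in[\nu]$ and $q\in\mathcal A$. For each equation and each choice of values $q_i\in\mathcal A$ for its variables, a distinguished wire equals 1 if the bits $Z_i(q_i)$ violate that equation. Let $H$ be the graph given by Lemma 5.1. It has $O(\nu)$ vertices.

For $\alpha$, let $U$ consist of the core and, for each equation, the vertex $c$ of the choice $q_i=\alpha_i$. Since the system is unsatisfiable, $\chi(U)\ge4$.

For $\beta$, use the input $Z_i(q)=g(q,\beta_i)$, and 3-color the core together with the vertices $c$ whose wires equal 0. Let $F$ consist of three stars that span the color classes and are centered at the triangle. The other vertices $c$ remain isolated. Then $\kappa_F(U)-4=V(\alpha,\beta)-1$, and the factorization theorem applies. □

The system (1)–(2) itself has size at most $2^n+n^2$, so the exponent is optimal up to a logarithmic factor.

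**Theorem 5.3.** *For fixed $k\ge4$, deciding whether a rational vector $x$ lies outside $P_k(G)$ is $\Sigma_2^p$-complete.*

*Proof.* A violation of (2) means that, for some $U$ and some $j\le k$, we have $\kappa_x(U)<j$ and no proper $(j-1)$-coloring of $H[U]$ exists. So the problem is in $\Sigma_2^p$.

For hardness, we reduce from deciding whether some $a\in\{0,1\}^m$ makes a given formula $\varphi(a,b)$ unsatisfiable in $b$ [19]. We may assume that $m\ge k^2$. Consider a circuit with inputs $a,a',b$ that computes

$$\psi=\bigvee_i(a_i\wedge a_i')\ \vee\ \Big(\varphi(a,b)\wedge\bigwedge_i(a_i\ne a_i')\Big).$$

Apply Lemma 5.1 with the distinguished wires $\neg\psi$, $a_i$ and $a'_i$. Call *charged* the $2m$ vertices $c$ associated with the $a_i$ and $a'_i$. To obtain $H$, add a clique of size $k-4$ joined to all these vertices and to the rest of the graph, and then add $k-1$ isolated *roots*.

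Suppose that at most $m$ of the inputs $a_i,a'_i$ are forced to 0. If some pair $a_i,a'_i$ is untouched, then $\psi$ is satisfiable. Otherwise exactly one input in each pair is forced. This determines the only vector $a$ for which $\psi$ can hold, and every $a$ arises in this way. So the answer is yes if and only if some set $U$ with at most $m$ charged vertices has $\chi(U)\ge k$.

Let $\varepsilon=1/(m+1)$. On the edge between a root and a nonroot $v$, set $x$ to $(1-\varepsilon)/(k-1)$ if $v$ is charged, and to $1/(k-1)$ otherwise. Set $x$ to zero elsewhere. If $U$ has $j$ roots and $u$ other vertices, then

$$\kappa_x(U)\ge j+u\Big(1-\frac j{k-1}\Big)\ge\min\{u,k-1\}.$$

Since $\chi(U)\le\max\{u,1\}$, and $\kappa_x(U)=j$ when $u=0$, it follows that $x\in P_{k-1}(G)$.

If $j=k-1$, then $\kappa_x(U)$ equals $k-1$ plus $\varepsilon$ times the number of charged vertices of $U$. In this case $\kappa_x(U)<k$ exactly when $U$ has at most $m$ charged vertices. If $j<k-1$, then $\kappa_x(U)<k$ implies $u<k^2\le m$, so again $U$ has at most $m$ charged vertices. Adding the roots to $U$ does not decrease $\chi(U)$. Hence $x\notin P_k(G)$ if and only if the answer is yes. □

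## 6. Conclusion

Among the relaxations $P_k(G)$, Cornaz's formulation is the last one that can be separated in polynomial time, unless P = NP. Unconditionally, it is also the last one implied by a linear or semidefinite formulation of polynomial size. One more level can be reached with linear formulations of size $n^{\Theta(\log n)}$, and the following level requires nearly exponential linear size.

Two questions remain at level 3. Our semidefinite lower bound is only superpolynomial: is the true size again $n^{\Theta(\log n)}$? And can one optimize in polynomial time over some relaxation of level 3, although it has no small formulation?
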